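\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\wt}[1]{\widetilde{#1}}

\setlist[enumerate,1]{label={(\roman*)}}

\title{A short proof of the quantitative metastability of the Tikhonov-Mann iteration for countable families of mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Cheval's rates of metastability for the Tikhonov-Mann iteration
associated with a countable family of nonexpansive mappings of a CAT(0) space.
The iterates are compared with one later iterate, selected by its distance to the anchor,
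so that neither an approximate projection nor a Browder-type sequence has to be constructed.
Besides the original rates, the argument gives a rate in which the number of iterations of the
counterfunction is quadratic, instead of quartic, in the inverse of the error.
\end{abstract}

\section{Introduction}

To approximate a common fixed point of nonexpansive mappings $T_0, T_1, \ldots$ of a Hilbert space,
Bo\c{t} and Meier \cite{BotMei21} proposed the strongly convergent scheme
\[
    x_{n+1} = (1-\lambda_n)\beta_n x_n + \lambda_n T_n(\beta_n x_n),
\]
with parameters $\lambda_n, \beta_n \in [0,1]$. Cheval \cite{Che23} carried it over to the
$W$-hyperbolic spaces of Kohlenbach \cite{Koh05}. These are metric spaces $(X,d)$ with an operation
$W : X \times X \times [0,1] \to X$ such that, for $x,y,z,w \in X$ and $s,t \in [0,1]$,
\begin{enumerate}[label=(W\arabic*), leftmargin=4em]
    \item $d(z, W(x,y,t)) \leq (1-t)d(z,x) + t\,d(z,y)$;
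    \item $d(W(x,y,s), W(x,y,t)) = \abs{s-t} d(x,y)$;
    \item $W(x,y,t) = W(y,x,1-t)$;
    \item $d(W(x,z,t), W(y,w,t)) \leq (1-t)d(x,y) + t\,d(z,w)$.
\end{enumerate}
One writes $(1-t)x + ty$ for $W(x,y,t)$. Given nonexpansive mappings $T_n : X \to X$,
a starting point $x_0 \in X$ and an anchor $u \in X$, the \emph{Tikhonov-Mann iteration} is
\begin{equation}\label{eq:tm}
    u_n = (1-\beta_n)u + \beta_n x_n, \qquad x_{n+1} = (1-\lambda_n)u_n + \lambda_n T_n u_n.
\end{equation}

Iterations of this kind need not have computable rates of convergence. In proof mining \cite{Koh08}
one looks instead for a \emph{rate of metastability} (the term metastability is Tao's \cite{Tao07}),
that is, for a function $\mu : \N \times \N^\N \to \N$ with
\[
    \forall k \in \N \ \forall f \in \N^\N \ \exists n \leq \mu(k,f) \ \forall a,b \in [n,f(n)]
    \left(d(x_a,x_b) \leq \frac{1}{k+1}\right).
\]
The main theorem of Cheval \cite[Theorem~3.11]{Che24} and its variant \cite[Theorem~3.12]{Che24}
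give such rates for \eqref{eq:tm} in CAT(0) spaces. Our purpose is to prove both by a simpler method.

Earlier rates come from two methods, each of which builds an auxiliary point with which to compare the iterates.
The first goes back to Kohlenbach \cite{Koh11} and was developed by Ferreira, Leu\c{s}tean and Pinto
\cite{FerLeuPin19} and by Dinis and Pinto \cite{DinPin21,DinPin23}; it is the one followed in \cite{Che24}.
One projects $u$ approximately onto the approximate fixed points, proves that these form an approximately
convex set, and derives an approximate variational inequality, expressed in CAT(0) spaces by quasilinearization.
The second is Kohlenbach and Leu\c{s}tean's analysis \cite{KohLeu12} of Saejung's theorem \cite{Sae10}
on the Halpern iteration. One introduces the Browder points $z_t = tu + (1-t)Tz_t$, proves their
metastability, and transfers it to the iterates. Schade and Kohlenbach \cite{SchKoh12} treated the modified
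Halpern iteration in this way, which by \cite{CheKohLeu23} covers \eqref{eq:tm} for a single mapping.
Dumitru and Leu\c{s}tean \cite{DumLeu26} recently applied the same method to a generalized Halpern
iteration in Hilbert spaces.

We observe that the sequence already contains a suitable comparison point.
The standard recursive estimate for $d^2(x_n,x)$ (Proposition~\ref{prop:rec}) asks two things of $x$:
it should be almost fixed, and it should be hardly farther from $u$ than the iterates under consideration.
A late iterate $x = x_m$ with $d(u,x_m)$ close to $\liminf_n d(u,x_n)$ has both properties,
and the pigeonhole principle provides one. This choice replaces Lemmas~3.5--3.10 of \cite{Che24}.
To our knowledge it has not been used before; the other ingredients are known, and are credited where they appear.
It also improves the bound. With $K$ a bound on the distances from $x_0$ and $u$ to a common fixed point,
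our rate involves $R = 96K^2(k+1)^2$ iterations of a function built from $f$,
where that of \cite{Che24} involves $R^2 + K^2$. The corresponding numbers in \cite{KohLeu12,DumLeu26}
are also quartic in $k$.

Apart from the basic CAT(0) inequality \eqref{eq:cn}, everything we use is proved below,
including asymptotic regularity.

\section{Preliminaries}

A CAT(0) space, with $W$ given by its geodesics, is a $W$-hyperbolic space in which
\begin{equation}\label{eq:cn}
    d^2(z,(1-t)x+ty) \leq (1-t)d^2(z,x) + t\,d^2(z,y) - t(1-t)d^2(x,y)
\end{equation}
for all $x,y,z \in X$ and $t \in [0,1]$; see \cite[Lemma~2.1 and Proposition~2.2]{KohLeu12}.
We do not assume completeness.

We put $\N^* = \N \setminus \set{0}$ and write $g^{(i)}$ for the $i$-th iterate of a function $g$.
Monotone means nondecreasing. Intervals of indices consist of natural numbers and may be empty.
A function $\varphi : \N \to \N$ is a \emph{rate of $T$-asymptotic regularity} for $(x_n)$ if
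$d(x_n,Tx_n) \leq \frac{1}{k+1}$ whenever $n \geq \varphi(k)$. It is a \emph{Cauchy modulus} for a series
$\sum_i c_i$ with nonnegative terms if $\sum_{i > \varphi(k)} c_i \leq \frac{1}{k+1}$ for all $k$.

The mappings will be linked through a sequence $(\gamma_n)$ of positive reals by the condition
\begin{equation}\label{eq:res}
    d(T_n x, T_m x) \leq \frac{\abs{\gamma_m - \gamma_n}}{\gamma_n}\, d(T_n x, x)
    \qquad (m,n \in \N,\ x \in X)
\end{equation}
of Leu\c{s}tean, Nicolae and Sipo\c{s} \cite{LeuNicSip18}.
For the hypotheses on the parameters we keep the labels of \cite{Che24}.
\begin{itemize}[leftmargin=4.5em]
    \item[$(C1_q)$] $\sigma : \N \to \N$ is monotone and $\sum_{i=0}^{\sigma(n)} (1-\beta_i) \geq n$ for all $n$;
    \item[$(C1_q^*)$] $\sigma^* : \N \times \N \to \N$ is monotone and
        $\prod_{i=m}^{n} \beta_i \leq \frac{1}{k+1}$ whenever $n \geq \sigma^*(m,k)$;
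    \item[$(C2_q)$] $\chi_\beta$ is a Cauchy modulus for $\sum_n \abs{\beta_{n+1} - \beta_n}$;
    \item[$(C3_q)$] $\chi_\lambda$ is a Cauchy modulus for $\sum_n \abs{\lambda_{n+1} - \lambda_n}$;
    \item[$(C4_q)$] $\eta : \N \to \N$ satisfies $1 - \beta_n \leq \frac{1}{k+1}$ whenever $n \geq \eta(k)$;
    \item[$(C5_q)$] $\lambda_n \geq 1/\Lambda$ for $n \geq N_\Lambda$, where $\Lambda \in \N^*$, $N_\Lambda \in \N$;
    \item[$(C6_q)$] $\chi_T$ is a Cauchy modulus for $\sum_n d(T_{n+1}u_n, T_n u_n)$;
    \item[$(C8_q)$] $\gamma_n \geq 1/\Gamma$ for $n \geq N_\Gamma$, where $\Gamma \in \N^*$, $N_\Gamma \in \N$.
\end{itemize}
One of $(C1_q)$ and $(C1_q^*)$ is always assumed. To handle them together, we define for integers
$N \geq 0$ and $L \geq 2$ the monotone function
\[
    \theta(N,L) =
    \begin{cases}
        \sigma(N + \ceil{\ln L}) + 1 & \text{when working with $(C1_q)$},\\
        \sigma^*(N, L-1) + 1 & \text{when working with $(C1_q^*)$}.
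    \end{cases}
\]
The next lemma is the usual computation behind the quantitative forms of Xu's lemma \cite{Xu02};
compare \cite[Lemmas~5.2 and 5.3]{KohLeu12}.

\begin{lemma}\label{lem:real}
    Let $N \in \N$.
    \begin{enumerate}
        \item If $L \geq 2$ and $n \geq \theta(N,L)$, then $n > N$ and $\prod_{i=N}^{n-1} \beta_i \leq 1/L$.
        \item If $r, s_n, e_n \geq 0$ and $s_{n+1} \leq \beta_n s_n + (1-\beta_n)r + e_n$ for all $n \geq N$, then
        \[
            s_n \leq s_N \prod_{i=N}^{n-1} \beta_i + r + \sum_{i=N}^{n-1} e_i \qquad (n \geq N).
        \]
    \end{enumerate}
\end{lemma}
\begin{proof}
    (i) Under $(C1_q)$ we have $\sum_{i=0}^{n-1}(1-\beta_i) \geq N + \ln L$. The terms are at most $1$, so
    $n > N$ and $\sum_{i=N}^{n-1}(1-\beta_i) \geq \ln L$. Now use $\beta_i \leq \exp(-(1-\beta_i))$.
    Under $(C1_q^*)$ the bound on the product is the hypothesis, and $n > N$ because an empty product equals $1$.

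    (ii) Use induction on $n$, writing the hypothesis as $s_{n+1} - r \leq \beta_n(s_n - r) + e_n$.
\end{proof}

\section{Main results}

Throughout this section, $X$ is a $W$-hyperbolic space, the mappings $T_n : X \to X$ are nonexpansive with a
common fixed point $p$, and $(x_n)$ is given by \eqref{eq:tm}. We fix $K \in \N^*$ with
$K \geq \max\set{d(x_0,p), d(u,p)}$ and denote by $C$ the closed ball of center $p$ and radius $K$.
This ball is convex by (W1) and invariant under every $T_n$. Hence it contains all $x_n$ and $u_n$,
and every distance occurring below is at most $2K$.

Let $V_n x = (1-\lambda_n)x + \lambda_n T_n x$, so that $x_{n+1} = V_n u_n$.
By (W4), $V_n$ is nonexpansive. Since $W(x,y,0) = x$ and $W(x,y,1) = y$ by (W1), axiom (W2) gives
\begin{equation}\label{eq:basic}
    d(x,V_n x) = \lambda_n d(x,T_n x), \qquad d(u_n,x_n) \leq 2K(1-\beta_n).
\end{equation}

We begin with asymptotic regularity. The result and the method are those of \cite{CheLeu22,Che23,Che24};
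under $(C1_q)$, the function $\Psi$ is exactly that of \cite[Theorem~3.3(i)]{Che24}.

\begin{theorem}\label{thm:ar}
    Assume \eqref{eq:res}, one of $(C1_q)$ and $(C1_q^*)$, $(C2_q)$--$(C6_q)$ and $(C8_q)$.
    Let $G \in \N^*$, put $D = \Lambda(1 + 2\Gamma G)$, and define
    \begin{align*}
        \chi(k) &= \max\set{\chi_T(2(k+1)-1),\ \chi_\lambda(8K(k+1)-1),\ \chi_\beta(8K(k+1)-1)},\\
        \Sigma(k) &= \theta\big(\chi(3k+2)+2,\ 6K(k+1)\big),\\
        \Psi(k) &= \max\set{N_\Lambda,\ N_\Gamma,\ \Sigma(2D(k+1)-1),\ \eta(4KD(k+1)-1)}.
    \end{align*}
    Then $\Psi$ is a rate of $T_m$-asymptotic regularity for $(x_n)$, for every $m$ with $\gamma_m \leq G$.
\end{theorem}
\begin{proof}
    By (W2) and (W4),
    \begin{align*}
        d(u_{n+1},u_n) &\leq \beta_n d(x_{n+1},x_n) + 2K\abs{\beta_{n+1}-\beta_n},\\
        d(V_{n+1}u_n, V_n u_n) &\leq d(T_{n+1}u_n,T_n u_n) + 2K\abs{\lambda_{n+1}-\lambda_n}.
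    \end{align*}
    Adding these and using that $V_{n+1}$ is nonexpansive, we get
    \begin{equation}\label{eq:step}
        d(x_{n+2},x_{n+1}) \leq \beta_n d(x_{n+1},x_n) + c_n,
        \qquad \sum_{i > \chi(k)} c_i \leq \frac{1}{k+1},
    \end{equation}
    where $c_n = d(T_{n+1}u_n,T_n u_n) + 2K\abs{\lambda_{n+1}-\lambda_n} + 2K\abs{\beta_{n+1}-\beta_n}$.
    Lemma~\ref{lem:real}, with $r = 0$ and $N = \chi(3k+2)+2$, shows that for $n \geq \Sigma(k)$
    \[
        d(x_{n+1},x_n) \leq \frac{2K}{6K(k+1)} + \frac{1}{3(k+1)} \leq \frac{1}{k+1}.
    \]
    Next, by \eqref{eq:basic},
    \[
        \lambda_n d(x_n,T_n x_n) \leq d(x_n,x_{n+1}) + d(V_n u_n, V_n x_n)
        \leq d(x_n,x_{n+1}) + 2K(1-\beta_n),
    \]
    and by \eqref{eq:res}, $d(x_n,T_m x_n) \leq (2 + \gamma_m/\gamma_n)\, d(x_n,T_n x_n)$.
    As $2 + \Gamma G \leq 1 + 2\Gamma G$, it follows that for $\gamma_m \leq G$ and
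    $n \geq \max\set{N_\Lambda,N_\Gamma}$
    \begin{equation}\label{eq:residual}
        d(x_n,T_m x_n) \leq D\, d(x_n,x_{n+1}) + 2KD(1-\beta_n).
    \end{equation}
    For $n \geq \Psi(k)$, both terms on the right are at most $\frac{1}{2(k+1)}$.
\end{proof}

Curvature enters only through the following estimate. It is a form of \cite[Proposition~3.4]{Che24},
arranged as in the work of Saejung \cite{Sae10} and of Kohlenbach and Leu\c{s}tean \cite{KohLeu12}
on the Halpern iteration.

\begin{proposition}\label{prop:rec}
    If $X$ is a CAT(0) space, then for all $x \in C$ and $n \in \N$
    \[
        d^2(x_{n+1},x) \leq \beta_n d^2(x_n,x)
        + (1-\beta_n)\big(d^2(u,x) - \beta_n d^2(u,x_n)\big) + 4K\, d(x,T_n x).
    \]
\end{proposition}
\begin{proof}
    We have $d(x_{n+1},x) \leq d(V_n u_n,V_n x) + d(V_n x,x) \leq d(u_n,x) + d(x,T_n x)$.
    Since $d(x_{n+1},x) + d(u_n,x) \leq 4K$, this gives
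    $d^2(x_{n+1},x) \leq d^2(u_n,x) + 4K\, d(x,T_n x)$. Now apply \eqref{eq:cn} to $d^2(u_n,x)$.
\end{proof}

For $k \in \N$ and $f : \N \to \N$ we use the following notation, in which the dependence on
$k$ and $f$ is suppressed:
\begin{align*}
    R &= 96K^2(k+1)^2,\\
    Z(N) &= \theta\big(\max\set{N, \eta(R-1)},\ R/2\big),\\
    E(N) &= 48K(k+1)^2\big(f(Z(N)) + 1\big) - 1.
\end{align*}
The function $Z$ is monotone. The next lemma contains the whole metastability argument.

\begin{lemma}\label{lem:core}
    Let $X$ be a CAT(0) space, and assume $(C4_q)$ and one of $(C1_q)$ and $(C1_q^*)$.
    Let $k \in \N$ and $f : \N \to \N$. Suppose that $N_0, \ldots, N_{R+1} \in \N$ satisfy
    \begin{equation}\label{eq:chain}
        d(x_m,T_n x_m) \leq \frac{1}{E(N_i)+1}
        \qquad \text{for all } i \leq R,\ m \geq N_{i+1},\ n \leq f(Z(N_i)).
    \end{equation}
    Then there is $i \leq R$ such that $d(x_a,x_b) \leq \frac{1}{k+1}$ for all $a,b \in [Z(N_i), f(Z(N_i))]$.
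\end{lemma}
\begin{proof}
    Put
    \[
        h_n = d^2(u,x_n) \in [0,4K^2], \qquad \ell_i = \inf_{n \geq N_i} h_n, \qquad
        \delta = \frac{4K^2}{R} = \frac{1}{24(k+1)^2}.
    \]
    The $R+1$ differences $\ell_{i+1} - \ell_i$, $i \leq R$, add up to at most $4K^2 = R\delta$,
    so one of them is less than $\delta$. For this $i$, choose $m \geq N_{i+1}$ with $h_m < \ell_i + \delta$.
    For every $n \geq N := \max\set{N_i,\eta(R-1)}$ we then have
    \[
        h_m - \beta_n h_n = (h_m - h_n) + (1-\beta_n)h_n \leq 2\delta,
    \]
    and Proposition~\ref{prop:rec} with $x = x_m$ yields
    \[
        d^2(x_{n+1},x_m) \leq \beta_n d^2(x_n,x_m) + (1-\beta_n)\,2\delta + 4K\, d(x_m,T_n x_m).
    \]
    Let $q = f(Z(N_i))$. By \eqref{eq:chain}, the last term is at most $2\delta/(q+1)$ when $n \leq q$.
    Since $Z(N_i) = \theta(N,R/2)$, Lemma~\ref{lem:real} gives, for $n \in [Z(N_i),q]$,
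    \[
        d^2(x_n,x_m) \leq \frac{4K^2}{R/2} + 2\delta + 2\delta = 6\delta = \frac{1}{4(k+1)^2}.
    \]
    All these $x_n$ are thus within $\frac{1}{2(k+1)}$ of $x_m$, and so within $\frac{1}{k+1}$ of each other.
\end{proof}

Rates of metastability now result from choosing the numbers $N_i$.
The first choice below gives the new rate, and the second gives Cheval's.

\begin{theorem}\label{thm:main}
    Let $X$ be a CAT(0) space and let $(T_n)$ be nonexpansive self-mappings of $X$ with a common fixed point $p$,
    satisfying \eqref{eq:res} for a sequence $(\gamma_n)$ in $(0,G]$, where $G \in \N^*$.
    Let $(x_n)$ be given by \eqref{eq:tm}, assume $(C1_q)$, $(C2_q)$--$(C6_q)$ and $(C8_q)$,
    and let $K$, $\Psi$, $R$, $Z$, $E$ be as above.
    \begin{enumerate}
        \item The sequence $(x_n)$ has the rate of metastability
        \[
            \nu(k,f) = \max_{i \leq R} Z\big((\Psi \circ E)^{(i)}(0)\big).
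        \]
        \item For every $B : \N \to \N^*$ and every monotone $\Phi \geq \Psi$, it also has the rate of metastability
        \[
            \mu(k,f) = Z\Big(\Phi\big(\omega_1\big(F^{(R^2+K^2)}(0)\big)\big)\Big),
        \]
        where
        \begin{align*}
            \omega_1(j) &= 24K(j+1)^2,\\
            \wt{f}(j) &= (E(j)+1)\, B(f(Z(j))) - 1,\\
            F(j) &= \max\set{\omega_1(j),\ \wt{f}(\Phi(\omega_1(j)))}.
        \end{align*}
    \end{enumerate}
\end{theorem}
\begin{proof}
    Fix $k$ and $f$. By Theorem~\ref{thm:ar}, condition \eqref{eq:chain} holds as soon as
    $N_{i+1} \geq \Psi(E(N_i))$ for all $i \leq R$.

    (i) Apply Lemma~\ref{lem:core} with $N_i = (\Psi \circ E)^{(i)}(0)$.

    (ii) Take $N_i = \Phi(\omega_1(F^{(i)}(0)))$. Since $F(j) \geq \omega_1(j) \geq j$, this sequence is monotone.
    Moreover, $\omega_1(F^{(i+1)}(0)) \geq F^{(i+1)}(0) \geq \wt{f}(N_i) \geq E(N_i)$, whence
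    \begin{equation}\label{eq:growth}
        N_{i+1} \geq \Phi(E(N_i)).
    \end{equation}
    So Lemma~\ref{lem:core} applies, and $Z(N_i) \leq Z(N_{R^2+K^2}) = \mu(k,f)$ for $i \leq R$.
\end{proof}

Part (ii) is \cite[Theorem~3.11]{Che24}, with the same rate. Indeed, in the notation of that paper,
where $\wt{k}+1 = 4(k+1)^2$, the functions $\omega_1$ and $\wt{f}$ are the ones above, and
\[
    \zeta\big(\wt{k}, \max\{N, \eta(24K^2(\wt{k}+1)-1)\}\big) = Z(N), \qquad
    \widehat{\wt{f} \circ \Phi} = F, \qquad
    r\big(\omega_2(12(\wt{k}+1)-1)\big) = R^2 + K^2.
\]
The bound $G$ enters that theorem through the definition of $\Psi$. The monotonicity of $\Phi$ enters through
\cite[Lemma~3.10]{Che24}: as explained there, one takes $\Phi(j) = \max_{i \leq j} \Psi(i)$,
which is $\Psi$ itself when $\Psi$ is monotone. The further hypothesis $(C9_q)$ of \cite{Che24},
that $\beta_n \geq 1/B(n)$, turns out to be unnecessary. For monotone $f$, induction with \eqref{eq:growth} gives
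$(\Psi \circ E)^{(i)}(0) \leq N_i$, so that $\nu(k,f) \leq \mu(k,f)$.

One can also do without the boundedness of $(\gamma_n)$, because \eqref{eq:chain} involves only finitely many mappings.
It suffices to compute each value $\Psi(E(N))$ in (i) with an integer $G$ that bounds $\gamma_n$ for $n \leq f(Z(N))$.

We turn finally to $(C1_q^*)$. For this case, \cite{Che24} uses the function $\Psi^* \leq \Psi$ obtained by
replacing $\Sigma$, in the definition of $\Psi$, with
\[
    \Sigma^*(k) = \theta\big(\chi(3k+2),\ 6K(k+1)\big).
\]
Here the product starts one index before the tail controlled by \eqref{eq:step},
so a few extra lines are needed to recover exactly the same rate.

\begin{theorem}\label{thm:star}
    Theorem~\ref{thm:main} remains true with $(C1_q^*)$ in place of $(C1_q)$.
    In this case, part (ii) holds for every monotone $\Phi \geq \Psi^*$.
\end{theorem}
\begin{proof}
    The proof of Theorem~\ref{thm:main} works for both definitions of $\theta$,
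    so only the last assertion needs an argument. Fix $k$ and $f$, and put $M = \eta(R-1)$.

    Let $j \geq Z(0)$ and $N = \chi(3j+2)$. We claim that $N \geq M$. Otherwise, as $\beta_n \to 1$,
    we would have $1 - \beta_n \leq \sum_{i > N} \abs{\beta_{i+1}-\beta_i} \leq \frac{1}{3(j+1)}$
    for all $n \geq M$, by \eqref{eq:step}. Then
    \[
        \prod_{n=M}^{Z(0)-1} \beta_n \geq 1 - \frac{Z(0)}{3(j+1)} > \frac{2}{3} > \frac{2}{R},
    \]
    which contradicts Lemma~\ref{lem:real}(i), since $Z(0) = \theta(M,R/2)$.

    It follows that $\beta_N \geq 1/2$. For $n \geq \Sigma^*(j)$, Lemma~\ref{lem:real}(i) therefore gives $n > N$ and
    $\prod_{i=N+1}^{n-1} \beta_i \leq \frac{1}{3K(j+1)}$. Lemma~\ref{lem:real}(ii), applied to \eqref{eq:step}
    from the index $N+1$, then gives $d(x_{n+1},x_n) \leq \frac{1}{j+1}$.
    This holds for all $j \geq Z(0)$, so by \eqref{eq:residual}
    \begin{equation}\label{eq:star}
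        d(x_m,T_n x_m) \leq \frac{1}{j+1} \qquad \text{for all } j \geq Z(0),\ m \geq \Psi^*(j),\ n \in \N.
    \end{equation}

    Take $(N_i)$ as in the proof of Theorem~\ref{thm:main}(ii), so that $Z(N_i) \leq \mu(k,f)$ for $i \leq R$.
    If $[Z(N_i), f(Z(N_i))]$ is empty for some $i \leq R$, we are done.
    If not, $E(N_i) \geq f(Z(N_i)) \geq Z(0)$ for all $i \leq R$.
    Then \eqref{eq:growth} and \eqref{eq:star} imply \eqref{eq:chain}, and Lemma~\ref{lem:core} applies.
\end{proof}

This proves \cite[Theorem~3.12]{Che24}, where the symbol $\zeta$ in the definition of $\overline{f}$
is to be read as $\zeta^*$.

\begin{thebibliography}{99}

\bibitem{BotMei21}
R.~I. Bo\c{t} and D.~Meier.
A strongly convergent Krasnosel'ski\u{\i}-Mann-type algorithm for finding a common fixed point of a countably
infinite family of nonexpansive operators in Hilbert spaces.
\emph{Journal of Computational and Applied Mathematics}, 395:113589, 2021.

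\bibitem{Che23}
H.~Cheval.
Rates of asymptotic regularity of the Tikhonov-Mann iteration for families of mappings.
arXiv:2304.11366, 2023.

\bibitem{Che24}
H.~Cheval.
Quantitative metastability of the Tikhonov-Mann iteration for countable families of mappings.
arXiv:2406.03429, 2024.

\bibitem{CheKohLeu23}
H.~Cheval, U.~Kohlenbach, and L.~Leu\c{s}tean.
On modified Halpern and Tikhonov-Mann iterations.
\emph{Journal of Optimization Theory and Applications}, 197:233--251, 2023.

\bibitem{CheLeu22}
H.~Cheval and L.~Leu\c{s}tean.
Quadratic rates of asymptotic regularity for the Tikhonov-Mann iteration.
\emph{Optimization Methods and Software}, 37(6):2225--2240, 2022.

\bibitem{DinPin21}
B.~Dinis and P.~Pinto.
On the convergence of algorithms with Tikhonov regularization terms.
\emph{Optimization Letters}, 15:1263--1276, 2021.

\bibitem{DinPin23}
B.~Dinis and P.~Pinto.
Strong convergence for the alternating Halpern-Mann iteration in CAT(0) spaces.
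\emph{SIAM Journal on Optimization}, 33(2):785--815, 2023.

\bibitem{DumLeu26}
N.~Dumitru and L.~Leu\c{s}tean.
Rates of metastability for a generalization of the Halpern iteration.
arXiv:2611.27798, 2026.

\bibitem{FerLeuPin19}
F.~Ferreira, L.~Leu\c{s}tean, and P.~Pinto.
On the removal of weak compactness arguments in proof mining.
\emph{Advances in Mathematics}, 354:106728, 2019.

\bibitem{Koh05}
U.~Kohlenbach.
Some logical metatheorems with applications in functional analysis.
\emph{Transactions of the American Mathematical Society}, 357:89--128, 2005.

\bibitem{Koh08}
U.~Kohlenbach.
\emph{Applied Proof Theory: Proof Interpretations and their Use in Mathematics}.
Springer, 2008.

\bibitem{Koh11}
U.~Kohlenbach.
On quantitative versions of theorems due to F.~E. Browder and R.~Wittmann.
\emph{Advances in Mathematics}, 226:2764--2795, 2011.

\bibitem{KohLeu12}
U.~Kohlenbach and L.~Leu\c{s}tean.
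Effective metastability of Halpern iterates in CAT(0) spaces.
\emph{Advances in Mathematics}, 231:2526--2556, 2012. arXiv:1107.3215.

\bibitem{LeuNicSip18}
L.~Leu\c{s}tean, A.~Nicolae, and A.~Sipo\c{s}.
An abstract proximal point algorithm.
\emph{Journal of Global Optimization}, 72:553--577, 2018.

\bibitem{Sae10}
S.~Saejung.
Halpern's iteration in CAT(0) spaces.
\emph{Fixed Point Theory and Applications}, 2010:471781, 2010.

\bibitem{SchKoh12}
K.~Schade and U.~Kohlenbach.
Effective metastability for modified Halpern iterations in CAT(0) spaces.
\emph{Fixed Point Theory and Applications}, 2012:191, 2012.

\bibitem{Tao07}
T.~Tao.
Soft analysis, hard analysis, and the finite convergence principle.
Essay, 2007. In \emph{Structure and Randomness}, American Mathematical Society, 2008.

\bibitem{Xu02}
H.-K. Xu.
Iterative algorithms for nonlinear operators.
\emph{Journal of the London Mathematical Society}, 66:240--256, 2002.

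\end{thebibliography}

\end{document}
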